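# Start-up Time of a Fading Wiretap Channel without Eavesdropper CSI: A Sphere-Packing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that a fading wiretap channel can be run at the Shannon capacity of the main channel when only recent messages must be secret, even without the eavesdropper's channel state information (CSI). Their scheme first spends time filling a key buffer. We prove that the missing CSI can make this start-up time exponentially longer, for every scheme without feedback. The tool is a sphere-packing upper bound on the secrecy capacity at finite coherence time, valid at any power.

We apply it to block Rayleigh fading with single-antenna legitimate users and an eavesdropper with $L$ antennas, each $\beta$ times as strong on average as the receiver's. For $\beta=1$ and coherence time $o(L)$, start-up takes $2^{L+o(L)}$ slots with the eavesdropper's CSI and $e^{L+o(L)}$ slots without it. For coherence time $(\sigma+o(1))L$, the loss is exponential for all $\beta$ and all finite $\sigma$. We find the exact exponent of the start-up time and of the secrecy capacity when $\beta\le1$, or $\sigma=0$, or $\sigma\ge4\beta$.

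**Index Terms:** Wiretap channel, key buffer, fading, coherence time, sphere packing.

## 1. Introduction

Wiretap coding [2], [3] obtains secrecy by giving up rate. Shah and Sharma [1] recover this rate by protecting only the latest $N_1+1$ messages and using older messages as keys. Any positive secrecy rate $R_s$ then leads to the capacity $C$ of the channel from the transmitter (Alice) to the receiver (Bob). The value of $R_s$ still determines the wait, because the time to fill the key buffer is proportional to $1/R_s$. In this model it therefore matters how small a very small secrecy capacity is.

Section 5 of [1] treats fading when Alice knows Bob's gain $H$ but not the gain $G$ of the eavesdropper (Eve). There the buffer is filled at the rate

$$R_s=\mathsf E\left[\ln\frac{1+HP(H)}{1+GP(H)}\right]^+, \tag{1}$$

where $P(\cdot)$ is the power policy. This expression suggests that ignorance of $G$ costs little. It is due to Gopala, Lai and El Gamal [4], who proved it for asymptotically long coherence intervals.

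With both gains known to Alice, the secrecy capacity is known for every coherence time [5]. With only $H$ known and a finite coherence time, it is an open problem. Bounds were given in [6] and, for multiple antennas, in [7]. For one transmit antenna their upper bound is (1), maximized over the policy. Li, Yates and Trappe [8] showed that discrete constellations can exploit Eve's fades even when she is stronger on average. Lin and Jorswieck [9] studied the case in which Alice knows only the two fading laws.

For Rayleigh fading and $L$ antennas at Eve, the bounds of [6], [7] place the secrecy capacity between $e^{-\beta L}$ and $(1+\beta)^{-L}$, up to subexponential factors. We know of no earlier result that closes this exponential gap.

In this paper we prove a new upper bound for general independent fading laws. It says, roughly, that Alice can use a fade of Eve only through the event that Eve's noise leaves a ball which Bob's noise leaves even more rarely. In the Rayleigh model, the bound is exponentially smaller than (1) whenever the coherence time is $O(L)$. It has the exact exponent in the three ranges listed in the abstract. The conclusion of [1] that $C$ is achievable remains true when $\Pr(H>G)>0$, but the wait can be far longer than (1) predicts.

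Our converse combines de Bruijn's identity, the Gaussian Poincaré inequality and a change of measure. Applying a Poincaré inequality to each component of a Gaussian mixture is a familiar step; see [11]. The matching codes use the idea of [8] and Poltyrev's analysis of unconstrained constellations [10].

Section 2 gives the model. Section 3 proves the general bounds, Section 4 treats Rayleigh fading, and Section 5 concludes. Three lemmas are proved in the Appendix.

*Notation.* Information is in nats and $\mathsf H$ denotes entropy. $Q$ is the standard Gaussian tail. $\Gamma_j$ is a sum of $j$ independent unit exponentials, independent of the other variables. We write $\mathsf E[A;\mathcal B]=\mathsf E[A\mathbf 1_{\mathcal B}]$ and $\varphi(x)=x-1-\ln x$.

## 2. Channel Model and Problem Statement

A coherence block consists of $T\ge1$ complex symbols, or equivalently $2T$ real ones. In block $i$, Alice sends $X_i\in\mathbb C^T$, and Bob and Eve receive

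$$Y_i=\sqrt{H_i}\,X_i+N_i',\qquad Z_i=\sqrt{G_i}\,X_i+N_i''.$$

The noises are independent $\mathcal{CN}(0,I_T)$ vectors. The gains $\{H_i\}$ and $\{G_i\}$ are independent i.i.d. sequences of positive variables, with $\mathsf EH<\infty$. Alice and Bob learn $H_i$ at the start of block $i$, and Eve knows both gains. There is no other feedback and no initial key.

The average power is at most $\bar P>0$ per symbol. Let $C$ be Bob's water-filling capacity [13] and $C_s$ the ordinary secrecy capacity, both per symbol.

A slot consists of $n$ blocks. Let $\mathcal Z_k$ be everything Eve has observed by the end of slot $k$. Fix $N_1\ge0$ and a rate $0<R<C$.

**Definition 2.1.** The *start-up time* $k^*$ is the least integer $k_0>N_1$ with the following property. For every $K\ge k_0$ there are $K$-slot codes such that, as $n\to\infty$:

1. Each slot $k\in[k_0-N_1,K]$ has an independent uniform message $W_k$ with $\lceil e^{nTR}\rceil$ values, which Bob decodes by the end of that slot with vanishing error probability.
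2. For $k_0\le k\le K$, $\ \frac1nI(W_{k-N_1},\dots,W_k;\mathcal Z_k)\to0$.

Condition 2 is the secrecy criterion of [1]. The encoder may be randomized, have unlimited memory and know all messages in advance. The earlier slots may be used in any way.

Let $V$ be finite-valued and let $X\in\mathbb C^T$ satisfy $\mathsf E|X|^2<\infty$. With $N\sim\mathcal{CN}(0,I_T)$ independent of $(V,X)$, put

$$Y_\gamma=X+N/\sqrt\gamma,\qquad F(\gamma)=I(V;Y_\gamma),\qquad D(h)=\sup_{(V,X)}\{F(h)-\mathsf EF(G)\}.$$

The supremum has no power limit. Both $F$ and $D$ are nondecreasing. For $g<h$ we may take $Y_g$ to be $Y_h$ plus independent noise, and then $F(h)-F(g)\le I(X;Y_h|Y_g)\le T\ln(h/g)$. Hence

$$0\le D(h)\le T\,\mathsf E\ln^+(h/G). \tag{2}$$

**Proposition 2.1.** We have $TC_s\le\mathsf ED(H)$ and

$$\frac{(N_1+1)RT}{\mathsf ED(H)}\le k^*\le\frac{(N_1+1)R}{C_s}+N_1+2. \tag{3}$$

*Proof.* The converse is the argument of [3]. Let $W=(W_{k_0-N_1},\dots,W_{k_0})$ and $m=k_0n$. Put $\tilde Z_i=(Z_i,G_i)$ and $U_i=(H^m,Y^{i-1},\tilde Z_{i+1}^m)$. Fano's inequality, secrecy and telescoping give

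$$\begin{aligned}(N_1+1)nTR-o(n)&\le I(W;Y^m|H^m)-I(W;\tilde Z^m|H^m)\\&=\sum_{i=1}^m\big[I(W;Y_i|U_i)-I(W;\tilde Z_i|U_i)\big].\end{aligned}$$

The triple $(G_i,N_i',N_i'')$ is independent of $(W,X_i,U_i)$. Conditioning on $U_i$ therefore bounds each summand by $\mathsf ED(H)$. This proves the left side of (3). The same computation for a single message gives $TC_s\le\mathsf ED(H)$.

For the right side we use a variant of the scheme of [1].

*Encoder.* In the first $k_1=\lfloor (N_1+1)R/C_s\rfloor+1$ slots, a wiretap code carries independent uniform keys $S=(S_0,\dots,S_{N_1})$, each the size of one message. In slot $k>k_1$, an ordinary channel code carries $W_k+S_{k\bmod(N_1+1)}$, with addition modulo the message size.

*Decoder.* Bob decodes $S$ once. In each later slot he decodes the ciphertext and subtracts its key.

The ciphertexts are jointly independent of $(S,\mathcal Z_{k_1})$. Given them, any $N_1+1$ consecutive messages are a bijective function of $S$. The leakage is thus at most $I(S;\mathcal Z_{k_1})=o(n)$, and $k_0=k_1+N_1+1$ has the required property. ∎

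## 3. Secrecy Capacity with No CSI of the Eavesdropper

**Theorem 3.1.** Let $0<h<h'$ and $d>0$. For $g<h$ put

$$\kappa(g)=2+3h'd+T\ln\frac{4h'}g,\qquad \lambda(g)=\Big(\frac gh\Big)^Te^{(h'-g)d}.$$

If

$$2h'\,\mathsf E\big[\kappa(G)(1+\lambda(G));\,G<h\big]\le(h'-h)\Pr(G\ge h'), \tag{4}$$

then

$$D(h)\le17\,\mathsf E\big[\kappa(G);\ G<h,\ \Gamma_T/G>d\big]. \tag{5}$$

Here $\Gamma_T/G$ is the energy of Eve's noise after she divides by her amplitude gain. The event $\Gamma_T/G>d$ says that this noise leaves a ball of radius $\sqrt d$.

*Proof.* Fix $(V,X)$. Lemma 1 in the Appendix shows that $F$ is differentiable and that, for $0<g<\gamma$,

$$F(\gamma)-F(g)\le\Big(2+3\gamma d+T\ln\frac{4\gamma}g\Big)\Big[2\Big(1+\big(\tfrac g\gamma\big)^Te^{(\gamma-g)d}\Big)\gamma F'(\gamma)+17\Pr(\Gamma_T>gd)\Big]. \tag{6}$$

Let $\delta=F(h')-F(h)\ge0$. Choose $\gamma\in(h,h')$ with $F'(\gamma)=\delta/(h'-h)$. Since $F(h)\le F(\gamma)$, for $g<h$ we get

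$$F(h)-F(g)\le\kappa(g)\Big[\frac{2h'(1+\lambda(g))}{h'-h}\,\delta+17\Pr(\Gamma_T>gd)\Big].$$

For $g\ge h$, monotonicity gives $F(h)-F(g)\le-\delta\,\mathbf 1\{g\ge h'\}$. Average these bounds over $G$. By (4), the total coefficient of $\delta$ is at most zero, and (5) follows. ∎

**Theorem 3.2.** For all $h,d>0$,

$$C_s\ge\frac{\Pr(H\ge h)}T\min\Big\{1,\frac{T\bar P}d\Big\}\Big[\mathsf EQ(\sqrt{2Gd})-e^{-hd}\Big]. \tag{7}$$

If $1\le hd/T\le2$, then also

$$C_s\ge\frac{\Pr(H\ge h)}T\min\Big\{1,\frac{\bar P}{16Td}\Big\}\Big[\Pr\big(d<\Gamma_T/G\le4d\big)-14T^2e^{-T\varphi(hd/T)}\Big]. \tag{8}$$

*Proof.* Let $X$ be uniform on a finite constellation with $|X|^2\le A$. Alice uses a fraction $\min\{1,T\bar P/A\}$ of the blocks with $H\ge h$ and is silent otherwise. Bob adds noise to reduce his gain to $h$. The used blocks form a memoryless wiretap channel with finite input. On it, the rate

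$$I(X;Y_h)-I(X;Z|G)=\mathsf H(X|Z,G)-\mathsf H(X|Y_h)$$

per block is achievable [3], [12]. The equivocation $\mathsf H(X|Z,G)$ is at least Eve's minimum error probability, because $\mathsf H(p)\ge-\ln\max_jp_j\ge1-\max_jp_j$.

For (7), take $X=\pm(\sqrt d,0,\dots,0)$. Eve's minimum error probability is $\mathsf EQ(\sqrt{2Gd})$. The binary entropy is at most $2\sqrt{p(1-p)}$, so $\mathsf H(X|Y_h)$ is at most the Bhattacharyya coefficient $e^{-hd}$.

For (8), take the constellation of Lemma 2. ∎

If $\Pr(H>G)>0$, there are $g<h$ with $\Pr(G\le g)>0$ and $\Pr(H\ge h)>0$. Then (7) is positive for large $d$, so $k^*<\infty$. Thus the achievability of $C$ in [1, Section 5] holds at every coherence time, without appeal to (1).

The rate (1) itself can be too large by an arbitrary power, even with single antennas.

**Proposition 3.3.** Fix $T$, $\bar P$ and $0<g<h<g_1$. Let $H=h$, and let $G$ equal $g$ with probability $\alpha$ and $g_1$ otherwise. As $\alpha\to0$,

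$$C_s=\alpha^{\frac h{h-g}+o(1)},\qquad k^*=\alpha^{-\frac h{h-g}+o(1)},$$

whereas (1) is a constant multiple of $\alpha$.

*Proof.* Put $\ell=\ln(1/\alpha)$. Fix $h'\in(h,g_1)$ and $\epsilon\in(0,1)$, and take $d=(1-\epsilon)\ell/(h'-g)$. Then $\kappa(g)=O(\ell)$ and $\alpha\lambda(g)\le\alpha^\epsilon$, so (4) holds for small $\alpha$. By (5), $D(h)\le\alpha e^{-gd+o(\ell)}$.

Next take $d=(1+\epsilon)\ell/(h-g)$ in (7). Now $e^{-hd}=\alpha^{1+\epsilon}e^{-gd}$, so $C_s\ge\alpha e^{-gd-o(\ell)}$. Let $\epsilon\downarrow0$ and $h'\downarrow h$, and apply Proposition 2.1. ∎

## 4. Rayleigh Fading with a Multi-antenna Eavesdropper

Let $H$ be a unit exponential. Eve has $L$ antennas with independent $\mathcal{CN}(0,\beta)$ coefficients. Maximal-ratio combining gives her a sufficient statistic, so $G=\beta\Gamma_L$. We fix $\beta,\bar P,R,N_1$ and let $L\to\infty$.

For comparison, suppose first that Alice knows $G$. The secrecy capacity [5] and the rate (1) are both at most

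$$\mathsf E\ln^+\frac HG\le\mathsf E\frac{e^{-G}}G=\frac{(1+\beta)^{1-L}}{\beta(L-1)}.$$

With constant power, the event $\{H>G+1,\ G\le\beta L\}$ alone contributes $(1+\beta)^{-L-o(L)}$. The proof of Proposition 2.1 applies with all gains included in the conditioning and $T\ln^+(H/G)$ in place of $D(H)$. So with Eve's CSI the start-up time is $(1+\beta)^{L+o(L)}$, for every coherence time.

Now suppose that Alice does not know $G$. For $\sigma\ge0$ define

$$\Phi_\sigma(s)=\int_0^s\Big(1-\frac\sigma t\Big)^+dt,\qquad \eta_\sigma(d)=\min_{u>0}\{\varphi(u)+\Phi_\sigma(\beta ud)\}.$$

Thus $\Phi_0(s)=s$, and $\Phi_\sigma(s)=\sigma\varphi(s/\sigma)$ for $s\ge\sigma>0$. The minimization over $u$ is convex. If $\beta d\le\sigma$, the minimizer is $u=1$ and $\eta_\sigma(d)=0$. Otherwise

$$u=\frac{1+\sigma}{1+\beta d},\qquad\eta_\sigma(d)=(1+\sigma)\ln\frac{1+\beta d}{1+\sigma}-\sigma\ln\frac{\beta d}\sigma, \tag{9}$$

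where the last term is zero if $\sigma=0$. Both functions are continuous in $\sigma\ge0$, and $\eta_\sigma$ takes every positive value. Put

$$\mathcal E(\beta,\sigma)=\inf\{a+\eta_\sigma(d):\ a,d>0,\ \Phi_\sigma(ad)>\eta_\sigma(d)\}. \tag{10}$$

Here $a$ is the exponent of the event $H\ge aL$. The quantities $\Phi_\sigma(ad)$ and $\eta_\sigma(d)$ are the exponents with which Bob's noise at gain $aL$, and Eve's noise, leave a ball of radius $\sqrt d$.

**Theorem 4.1.** Let $T/L\to\sigma\in[0,\infty)$.

(i) For all $\beta>0$,
$$\liminf\frac1L\ln k^*\ge\mathcal E(\beta,\sigma),\qquad\liminf\frac1L\ln\frac1{C_s}\ge\mathcal E(\beta,\sigma).$$

(ii) If $\beta\le1$, or $\sigma=0$, or $\sigma\ge4\beta$, then both limits exist and equal $\mathcal E(\beta,\sigma)$.

(iii) We have $\ln(1+\beta)<\mathcal E(\beta,\sigma)\le\beta$, and $\mathcal E(\beta,\sigma)\to\ln(1+\beta)$ as $\sigma\to\infty$. Also
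$$\mathcal E(\beta,0)=\inf_{d>0}\Big(1+\frac1d\Big)\ln(1+\beta d),$$
which equals $\beta$ if and only if $\beta\le2$.

*Proof.* We write $\mathcal E,\Phi,\eta$ when the parameters are $\beta$ and $\sigma$. Note first that $\mathcal E\le\beta$. For $\sigma>0$, take $d=\sigma/\beta$ and $a\downarrow\beta$ in (10). For $\sigma=0$, take $a=\beta$ and $d\downarrow0$.

(i) We claim that, for each fixed $a\in(0,\beta)$,

$$D(aL)\le e^{-L(\mathcal E-a)+o(L)}. \tag{11}$$

By (2),

$$D(h)\le Th\,\mathsf E[1/G]=\frac{Th}{\beta(L-1)}, \tag{12}$$

which proves (11) when $a\ge\mathcal E$.

Let $a<\mathcal E$, and choose any $d$ with $0<\eta(d)<\mathcal E-a$. For $a'$ slightly larger than $a$, the pair $(a',d)$ must violate the constraint in (10), so $\Phi(a'd)\le\eta(d)$. Since $\Phi$ is strictly increasing wherever it is positive,

$$\Phi(ad)<\eta(d). \tag{13}$$

We apply Theorem 3.1 with $h=aL$ and $h'=h+1$. Put $\tau=T/L$ and $U=G/(\beta L)$. The density of $U$ is at most $Lu^{-1}e^{-L\varphi(u)}$. On $\{G<h\}$ we have $U<a/\beta<1$ and $\kappa(G)=O(L)/U$. Also $u^{-2}e^{-2\varphi(u)}\le e^2$. Hence, for every $f\ge0$,

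$$\mathsf E[\kappa(G)f(U);G<h]\le O(L^2)\sup_{u<a/\beta}e^{-(L-2)\varphi(u)}f(u). \tag{14}$$

Taking $f=1$ shows that $\mathsf E[\kappa(G);G<h]$ is exponentially small. Taking $f(u)=e^{-L\Phi_\tau(\beta ud)}$ gives

$$\Xi:=\mathsf E\big[\kappa(G)e^{-L\Phi_\tau(\beta Ud)};G<h\big]\le O(L^2)e^{-(L-2)\eta_\tau(d)}=e^{-L\eta(d)+o(L)}.$$

On $\{G<h\}$,

$$\ln\lambda(G)=d+L\int_{\beta Ud}^{ad}\Big(1-\frac\tau t\Big)dt\le d+L\big[\Phi_\tau(ad)-\Phi_\tau(\beta Ud)\big].$$

So $\mathsf E[\kappa(G)\lambda(G);G<h]\le e^{d+L\Phi_\tau(ad)}\,\Xi$, which is exponentially small by (13). The left side of (4) therefore tends to zero. Its right side tends to one, because $a<\beta$.

Thus (5) applies for large $L$. Chernoff's bound $\Pr(\Gamma_T>Ls)\le e^{-L\Phi_\tau(s)}$ gives $D(aL)\le17\,\Xi$. Letting $\eta(d)\uparrow\mathcal E-a$ proves (11).

Now fix $J\ge2$ and put $a_j=j\beta/J$. Since $D$ is nondecreasing,

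$$\mathsf ED(H)\le\sum_{j=1}^{J-1}e^{-a_{j-1}L}D(a_jL)+\mathsf E[D(H);H>a_{J-1}L].$$

By (11), (12) and $\mathcal E\le\beta$, this is at most $e^{-L(\mathcal E-\beta/J)+o(L)}$. Let $J\to\infty$ and apply Proposition 2.1.

(ii) By (i) and (3), it suffices to show that $C_s\ge e^{-L\mathcal E-o(L)}$. With $h=aL$ and $d$ fixed, the factors in front of the brackets in (7) and (8) are $e^{-aL+o(L)}$.

Suppose $\sigma=0$. Take any $(a,d)$ satisfying the constraint in (10), and let $u=1/(1+\beta d)$. By Cramér's theorem,

$$\mathsf EQ(\sqrt{2Gd})\ge\Pr(\Gamma_L\le uL)\,Q(\sqrt{2\beta udL})=e^{-L\eta(d)+o(L)}.$$

The subtracted term $e^{-adL}$ is exponentially smaller. So (7) gives $C_s\ge e^{-L(a+\eta(d))-o(L)}$, and we take the infimum over $(a,d)$.

Suppose $\sigma>0$, and either $\beta\le1$ or $\sigma\ge4\beta$. Lemma 3 provides $d\ge\sigma/\beta$ and $x\in[1,2)$ with

$$\sigma\varphi(x)=\eta(d),\qquad\mathcal E=\sigma x/d+\eta(d). \tag{15}$$

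Choose $a$ with $x<ad/\sigma<2$. Then (8) applies for large $L$, and its subtracted term has exponent $\sigma\varphi(ad/\sigma)>\eta(d)$.

Let $u$ be as in (9) and put $s=\beta ud\ge\sigma$. For small $\epsilon>0$, the event

$$\Gamma_L/L\in(u-\epsilon,u),\qquad\Gamma_T/L\in(s,s+\epsilon)$$

implies $d<\Gamma_T/G\le4d$. By independence and Cramér's theorem, its probability is at least $e^{-L(\varphi(u)+\Phi(s))-o(L)}=e^{-L\eta(d)-o(L)}$. Hence $C_s\ge e^{-L(a+\eta(d))-o(L)}$. Let $a\downarrow\sigma x/d$.

(iii) Let $(a,d)$ satisfy the constraint in (10), and let $u\le1$ be the minimizer for $\eta(d)$. The constraint forces $a>\beta u$. In both cases of the minimization, $\Phi(\beta ud)=\Phi(1+\sigma-u)$. Therefore

$$\mathcal E\ge\min_{0<u\le1}\{\beta u+\varphi(u)+\Phi(1+\sigma-u)\}.$$

The function $\beta u+\varphi(u)$ has minimum $\ln(1+\beta)$, attained only at $u_0=1/(1+\beta)$. The third term is positive at $u_0$, so $\mathcal E>\ln(1+\beta)$.

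For the limit $\sigma\to\infty$, choose $d$ so that (9) gives $u=u_0$. Then $\eta(d)\to\varphi(u_0)$ and $\sigma/d\to\beta u_0$. For any fixed $a>\beta u_0$ we get $\Phi(ad)\to\infty$, so the constraint eventually holds. Hence $\limsup\mathcal E\le\beta u_0+\varphi(u_0)=\ln(1+\beta)$.

For $\sigma=0$ the constraint is $ad>\ln(1+\beta d)$, which gives the stated formula. Put $y=\beta d$. If $\beta\le2$, the inequality $\ln(1+y)\ge2y/(2+y)$ gives

$$(1+\beta/y)\ln(1+y)\ge\frac{2(y+\beta)}{2+y}\ge\beta.$$

If $\beta>2$, the left side is $\beta+(1-\beta/2)y+O(y^2)$, which is below $\beta$ for small $y$. ∎

When $T=o(L)$ and $\beta\le2$, the exponent is that of $\Pr(H>\mathsf EG)=e^{-\beta L}$. In this range Eve's fades are of no use in the exponent: no code improves on waiting until Bob's gain exceeds her *mean* gain.

For $\beta=1$, the exponent is $1$ at $\sigma=0$, about $0.90$ at $\sigma=1$ and about $0.78$ at $\sigma=10$. The rate (1) predicts $\ln2\approx0.69$. For any $\beta$, attaining the exponent of (1) requires $T/L\to\infty$.

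## 5. Conclusions

When only recent messages are protected and $\Pr(H>G)>0$, the absence of Eve's CSI costs no rate in the long run. It can nevertheless lengthen the start-up by an exponential factor, and extra power does not remove this cost. For Rayleigh fading with coherence time $(\sigma+o(1))L$, we found the exact exponent when $\beta\le1$, $\sigma=0$ or $\sigma\ge4\beta$. For $\beta>1$ and $0<\sigma<4\beta$ the converse holds, but we have not shown that it is tight. There the optimum in (10) can lie outside the range in which random constellations meet the sphere-packing bound.

## Appendix: Proofs of Lemmas

Let $\phi_\gamma(w)=(\gamma/\pi)^Te^{-\gamma|w|^2}$ be the density of $N/\sqrt\gamma$. Gradients are taken in $\mathbb R^{2T}$.

**Lemma 1.** If $V$ is finite-valued and $\mathsf E|X|^2<\infty$, then $F$ is differentiable on $(0,\infty)$, and (6) holds for all $0<g<\gamma$ and $d>0$.

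*Proof.* Discard values of $V$ that have probability zero. Realize $Y_g$ as $Y_\gamma$ plus independent Gaussian noise with density $\nu$. Let $q_\gamma(y)$ and $p_\gamma(y|v)$ be the density and conditional density of $Y_\gamma$, and let $r_\gamma(v|y)$ be the posterior of $V$. These functions are smooth and positive. Define the unit vector

$$\psi(y)=\big(\sqrt{r_\gamma(v|y)}\big)_v,$$

and put $\Lambda=(g/\gamma)^Te^{(\gamma-g)d}$ and $\theta=\Pr(\Gamma_T>gd)$.

*Step 1: the slope of $F$ controls the variation of $\psi$.* The noise in $Y_\gamma$ has variance $t=1/(2\gamma)$ per real coordinate. By de Bruijn's identity, the $t$-derivative of the differential entropy of $Y_\gamma$ is half its Fisher information. Apply this with and without conditioning on $V$. Since $\nabla\ln p_\gamma=\nabla\ln q_\gamma+\nabla\ln r_\gamma$ and $\sum_v\nabla r_\gamma=0$, we get

$$\gamma F'(\gamma)=\frac t2\,\mathsf E|\nabla\ln r_\gamma(V|Y_\gamma)|^2=2t\,\mathsf E|\nabla\psi(Y_\gamma)|^2.$$

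Let $\bar\psi(X)=\mathsf E[\psi(Y_\gamma)|X]$ and $f(w)=\mathsf E|\psi(X+w)-\bar\psi(X)|^2$, so that $0\le f\le4$. The Gaussian Poincaré inequality [14] states that $\operatorname{Var}\chi\le t\,\mathsf E|\nabla\chi|^2$ for smooth $\chi$ under a Gaussian law with covariance $tI$. Applying it to each coordinate of $\psi$, conditionally on $X$, gives

$$\int f\phi_\gamma\le\tfrac12\gamma F'(\gamma).$$

*Step 2: change of measure.* On $|w|^2\le d$ we have $\phi_g\le\Lambda\phi_\gamma$. The complement has $\phi_g$-measure $\theta$. Hence $\int f\phi_g\le\frac12\Lambda\gamma F'(\gamma)+4\theta$, and

$$\mathsf E|\psi(Y_\gamma)-\psi(Y_g)|^2\le2\int f\phi_\gamma+2\int f\phi_g\le(1+\Lambda)\gamma F'(\gamma)+8\theta.$$

For a random variable $\xi\ge0$ and any constant $c$,

$$\mathsf E\big(\xi-\sqrt{\mathsf E\xi^2}\big)^2\le2\operatorname{Var}\xi\le2\,\mathsf E(\xi-c)^2.$$

Use this conditionally on $Y_g$, with $\xi=\psi_v(Y_\gamma)$ and $c=\psi_v(Y_g)$. Since $\mathsf E[\xi^2|Y_g]=r_g(v|Y_g)$, we obtain

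$$\Delta:=\mathsf E\sum_v\Big(\sqrt{r_\gamma(v|Y_\gamma)}-\sqrt{r_g(v|Y_g)}\Big)^2\le2(1+\Lambda)\gamma F'(\gamma)+16\theta. \tag{16}$$

*Step 3: a moment bound that does not depend on the power.* Put

$$\imath=\ln\frac{r_\gamma(V|Y_\gamma)}{r_g(V|Y_g)}=\ln(AB),\qquad A=\frac{p_\gamma(Y_\gamma|V)}{p_g(Y_g|V)},\qquad B=\frac{q_g(Y_g)}{q_\gamma(Y_\gamma)}.$$

We have $\mathsf EB=\iint q_g(y')\nu(y'-y)\,dy\,dy'=1$. Given $(V,Y_\gamma)$, the variables $X$ and $Y_g$ are independent. Bayes' rule therefore gives

$$\frac1A=\mathsf E\Big[\frac{\phi_g(Y_g-X)}{\phi_\gamma(Y_\gamma-X)}\,\Big|\,V,Y_\gamma,Y_g\Big].$$

By Jensen's inequality for $z\mapsto z^{-1/2}$,

$$\mathsf E\sqrt A\le(\gamma/g)^{T/2}\,\mathsf Ee^{g|Y_g-X|^2/2}=(4\gamma/g)^{T/2}.$$

Hölder's inequality now yields

$$\mathsf Ee^{\imath/3}\le(\mathsf E\sqrt A)^{2/3}(\mathsf EB)^{1/3}\le(4\gamma/g)^{T/3}. \tag{17}$$

*Step 4: from Hellinger distance to information.* We use the standard comparison (cf. [15])

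$$\rho\ln\rho-\rho+1\le(2+\ln^+\rho)(\sqrt\rho-1)^2.$$

With $s=\sqrt\rho$, it follows from $\ln s\le2(s-1)/(s+1)$ for $s\le1$ and from $\ln s\le(s-1/s)/2$ for $s\ge1$. For any $b\ge0$, the right side is at most $(2+b)(\sqrt\rho-1)^2+\rho(\ln\rho-b)^+$.

Take $\rho=r_\gamma(v|Y_\gamma)/r_g(v|Y_g)$, multiply by $r_g(v|Y_g)$, sum over $v$ and take expectations. This gives

$$F(\gamma)-F(g)=\mathsf E\imath\le(2+b)\Delta+\mathsf E(\imath-b)^+.$$

Choose $b=3\gamma d+T\ln(4\gamma/g)$. Since $z^+\le2e^{z/3}$, (17) bounds the last term by $2e^{-\gamma d}$. This is at most $(2+b)\theta$, because $\theta\ge e^{-gd}$. Together with (16), this proves (6). ∎

**Lemma 2.** Let $x=hd/T\in[1,2]$. There is a finite constellation with energies at most $16T^2d$ such that, for a uniform input $X$,

$$\mathsf H(X|Y_h)\le14T^2e^{-T\varphi(x)},$$

and every detector at any gain $g$ errs with probability at least $\Pr(d<\Gamma_T/g\le4d)$.

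*Proof.* This is a finite version of the bounds in [10]. Draw $m=(4T+2)^{2T}$ points independently and uniformly from the ball of radius $4T\sqrt d$. They are distinct almost surely.

Given that Bob's noise has energy $wd$, nearest-point decoding fails with probability at most

$$\min\{1,\ m\,w^T/(4T)^{2T}\}\le e\min\{1,w^T\}\le e\,w^{(x-1)T}\le e^{1+(x-1)T(w-1)}.$$

Here $w=\Gamma_T/(xT)$, and the expectation of the last expression is $p=e^{1-T\varphi(x)}$. Fix a constellation whose error probability is at most $p$. The function $z\ln(em/z)$ increases on $(0,m]$, so Fano's inequality gives

$$\mathsf H(X|Y_h)\le p\ln(em/p)=p\,(\ln m+T\varphi(x))\le14T^2e^{-T\varphi(x)}.$$

Now consider any detector at gain $g$. When the noise energy is at most $4d$, the output lies in the ball $\Omega$ of radius $(4T+2)\sqrt d$. The volume of a ball of radius $\sqrt d$ is $\operatorname{vol}(\Omega)/m$.

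Let $c$ be the value of $\phi_g$ at radius $\sqrt d$, and use $\phi_g\le c+(\phi_g-c)^+$ on the decision regions inside $\Omega$. The probability of a correct decision is at most

$$\Pr(\Gamma_T/g>4d)+\frac{c\operatorname{vol}(\Omega)}m+\int(\phi_g-c)^+=\Pr(\Gamma_T/g>4d)+\Pr(\Gamma_T/g\le d).\qquad∎$$

**Lemma 3.** Let $\sigma>0$, and suppose that $\beta\le1$ or $\sigma\ge4\beta$. Then (15) holds for some $d\ge\sigma/\beta$ and $x\in[1,2)$.

*Proof.* Define $x=x(d)\ge1$ by $\sigma\varphi(x)=\eta(d)$. The constraint in (10) is $a>\sigma x/d$, so $\mathcal E$ is the infimum of

$$\Psi(d)=\sigma x/d+\eta(d).$$

This function is continuous, decreases on $(0,\sigma/\beta]$ and tends to infinity as $d\to\infty$. It therefore has a minimizer $d\ge\sigma/\beta$. Suppose that $x\ge2$ there, so that $d>\sigma/\beta$.

If $\sigma\ge4\beta$, then $\Psi(d)>\sigma\varphi(2)=\sigma(1-\ln2)>\beta$. This contradicts $\mathcal E\le\beta$.

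If $\beta\le1$, let $u<1$ be as in (9) and put $z=\beta ud/\sigma$. Then

$$\sigma(z-1)=1-u,\qquad\eta'(d)=\frac{1-u}d,\qquad\sigma x'(d)=\frac{x\,\eta'(d)}{x-1}.$$

Substituting these gives

$$\Psi'(d)=\eta'(d)\Big[1-\frac{\beta x}{x-1}\cdot\frac{u(x-z)}{z(1-u)}\Big].$$

By convexity of $\varphi$,

$$\varphi(u)=\sigma\big(\varphi(x)-\varphi(z)\big)\ge\sigma(x-z)\frac{z-1}z=\frac{(1-u)(x-z)}z.$$

Also $\varphi(u)<(1-u)^2/(2u)$, which is the inequality $\ln s<(s-1/s)/2$ at $s=1/u$. Hence

$$\frac{u(x-z)}{z(1-u)}<\frac12.$$

Since $\beta x/(x-1)\le2$, we get $\Psi'(d)>0$, which contradicts minimality. ∎
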